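\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}

\title{On monotone estimators of the proportion of true null hypotheses: a complete class and a sharp loss of efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimators of the proportion $\theta$ of true null hypotheses that are nondecreasing in each $p$-value, as required by the classical proof of false discovery rate control for plug-in procedures. The alternative density vanishes on an interval $[1-\delta,1]$ of unknown length $\delta\ge\delta_0>0$. We determine the asymptotic risk curves, as functions of $\delta$, that such estimators can achieve. Every monotone estimator is dominated, for all $\delta$ at once, by a penalised minimum of Storey's estimators. The same holds within the estimators that satisfy the inverse moment condition for false discovery rate control. As a consequence, a monotone estimator is efficient for at most one value of $\delta$. The largest fraction of the excess risk of Storey's estimator that it can remove for all $\delta>\delta_0$ is exactly $1-\alpha^2=0.2945\ldots$, where $\alpha$ is Shepp's optimal stopping constant, and an explicit estimator attains it. Under the inverse moment condition, this fraction is zero.
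\end{abstract}

\section{Introduction}
When many hypotheses are tested, the proportion $\theta$ of true ones determines how conservative the standard procedures are. The procedure of \citet{BH} at level $q$ has false discovery rate (FDR) $\theta q$, and it is common to recover the lost power by running it at level $q/\hat\theta_n$ for some estimator $\hat\theta_n$. In this work we ask how accurate $\hat\theta_n$ can be under the conditions that are used to justify this practice.

Let the $p$-values $X_1,\dots,X_n$ be independent, with density $\theta+(1-\theta)f$ on $[0,1]$. Following \citet{NM}, we denote by $\mathcal F_\delta$, for $0<\delta<1$, the set of continuous nonincreasing densities that are positive on $[0,1-\delta)$ and zero on $[1-\delta,1]$. These authors showed that the semiparametric variance bound for $\theta$ is $\theta(1/\delta-\theta)$ when $f\in\mathcal F_\delta$. It is attained at $t=\delta$ by the estimator of \citet{SS} and \citet{Storey},
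\[
S_n(t)=\frac1{nt}\sum_{i=1}^n\mathbf 1\{X_i>1-t\},\qquad 0<t\le1 .
\]
Since $\delta$ is unknown, we compare an estimator sequence $\hat\theta=(\hat\theta_n)$ with the bound at every $\delta$, through its \emph{excess risk}
\begin{equation}\label{eq:excess}
\Ex(\hat\theta,\delta)=\sup_{\theta\in(0,1),\,f\in\mathcal F_\delta}\ \limsup_{n\to\infty}\Big\{\frac n\theta\,\esp_{\theta,f}(\hat\theta_n-\theta)^2-\Big(\frac1\delta-\theta\Big)\Big\}.
\end{equation}
Someone who only knows that $\delta\ge\delta_0$ may use $S_n(\delta_0)$, whose excess risk is
\[
s(\delta)=\frac1{\delta_0}-\frac1\delta .
\]
If all estimators are allowed, this loss is easy to reduce. Estimating $\delta$ and using a slightly shorter window gives excess risk $\varepsilon s(\delta)$ for all $\delta>\delta_0$, with $\varepsilon$ as small as we like (Remark~\ref{rem:free}).

The classical theory of FDR control does not allow all estimators. Call $\hat\theta$ \emph{monotone} if every $\hat\theta_n$ is a nondecreasing function of each $p$-value. Call it \emph{valid} if it is monotone, positive, and satisfies the inverse moment condition
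\begin{equation}\label{eq:imc}
\esp[1/\hat\theta_n(X)]\le n/|H|\qquad\text{for all } n,\ H\subset\{1,\dots,n\},\ i\in H,
\end{equation}
where the coordinates of $X$ in $H\setminus\{i\}$ are independent and uniform and the others are zero. For a valid estimator and independent $p$-values, the plug-in procedure has FDR at most $q$ at every sample size (\citealp{BKY}; \citealp[Theorem~11]{BR}).

Our question is which curves $\delta\mapsto\Ex(\hat\theta,\delta)$ can be achieved by monotone estimators, and which by valid ones. We answer both parts on $[\delta_0,1)$, for any $\delta_0>0$. The best curves are the second moments of a Brownian motion reflected at a deterministic boundary, and they are attained by penalised minima of the $S_n(t)$. One consequence is that
\begin{equation}\label{eq:main}
\min_{\hat\theta\text{ monotone}}\ \sup_{\delta_0<\delta<1}\frac{\Ex(\hat\theta,\delta)}{s(\delta)}=\alpha^2=0.7054\ldots,
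\qquad
\min_{\hat\theta\text{ valid}}\ \sup_{\delta_0<\delta<1}\frac{\Ex(\hat\theta,\delta)}{s(\delta)}=1 .
\end{equation}
Here $\alpha=0.83992\ldots$ is the constant of \citet{Shepp}. With $\Phi$ and $\phi$ the standard normal distribution function and density, it is the root of
\begin{equation}\label{eq:shepp}
\alpha\,\phi(\alpha)=(1-\alpha^2)\,\Phi(\alpha).
\end{equation}

We now review earlier work, beginning with efficiency. \citet{NM} proved $\sqrt n$-consistency for two histogram procedures, one of them due to \citet{CR}, and conjectured that no estimator is exactly efficient when $\delta$ is unknown. We do not address that conjecture, which concerns arbitrary estimators. The loss studied here is caused by monotonicity and cannot be made small. It also differs from the usual price of adaptation \citep{Lepski,BL}, which arises between distributions that are hard to tell apart. In \eqref{eq:excess} the density $f$ does not move with $n$, and $\delta$ can be estimated consistently.

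Many monotone estimators have been proposed. Suitably normalised, Storey's estimator, the quantile estimator and several two-stage estimators are valid \citep{BKY,BR}, as are the sums of increasing transforms of \citet{MD}. Minima over $t$ of $S_n(t)$ plus a margin appear as confidence bounds in \citet{GW} and \citet{MR}. The closest work is that of \citet{GR}. They obtain finite sample FDR control for a normalised minimum of the $S_n(t)$, and prove an optimality property for the power of the resulting procedure. Thus the idea of taking a minimum is not ours. Our contribution is to show that no other monotone construction does better, at the level of the constant in the $1/n$ term of the risk, and to compute what can be achieved. We know of no earlier lower bound on the risk that is specific to monotone estimators. FDR control can also be obtained without monotonicity by capping the rejection threshold \citep{Gao,GR}, and our lower bounds do not apply to such procedures.

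Finally, our limiting problem is a monotone follower problem \citep{BC,BSW}. The link between these problems and optimal stopping is classical \citep{KS}. It explains the presence of $\alpha$, which \citet{Shepp} found when stopping a Brownian motion $W$ so as to maximise the mean of $W(t)/(1+t)$.

Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the estimators that attain them. Section~\ref{sec:num} gives a numerical illustration. The proofs are in Section~\ref{sec:proofs}, except for those of two lemmas, which are in Appendix~\ref{app}.

\section{Lower bounds for the risk of monotone estimators}\label{sec:lower}
Fix $\delta_0\in(0,1)$. A \emph{penalty} is a lower semicontinuous function $b:[\delta_0,1]\to[0,\infty]$ that is not identically infinite. With $W$ a standard Brownian motion, set
\begin{equation}\label{eq:R}
R_b(\delta)=\min_{\delta_0\le t\le\delta}\big\{b(t)+W(1/t)-W(1/\delta)\big\},\qquad \delta_0\le\delta\le1 .
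\end{equation}
In the time scale $s(\delta)$, this is a Brownian motion pushed downwards just enough to stay below $b$. It equals $+\infty$ if $b$ is infinite on $[\delta_0,\delta]$. The results of this section are proved in Section~\ref{sec:prooflower}.

\begin{thm}\label{thm:class}
For every monotone estimator $\hat\theta$ there is a penalty $b$ such that
\[
\Ex(\hat\theta,\delta)\ge\esp R_b(\delta)^2\qquad\text{for all }\delta\in[\delta_0,1).
\]
If $\hat\theta$ is valid, then $b$ can be chosen so that also $\esp R_b(1)\ge0$.
\end{thm}

The idea is as follows. Lengthening the interval on which $f$ vanishes gives more information about $\theta$, but it also makes the $p$-values smaller. A monotone estimator can therefore use the new information only to revise its value downwards.

The theorem shows in particular that $\Ex(\hat\theta,\delta)\ge0$. We say that $\hat\theta$ is \emph{efficient at} $\delta$ when equality holds. For $G$ standard normal and $x\ge0$, let
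\[
\psi(x)=\esp(G-x)_+^2=(1+x^2)\Phi(-x)-x\phi(x),\qquad\psi(\infty)=0 .
\]

\begin{cor}\label{cor:two}
Let $\hat\theta$ be monotone and $\delta_0\in(0,1)$.
\begin{itemize}
\item[i)] For $\delta\in(\delta_0,1)$ and $s=s(\delta)$, we have
$\Ex(\hat\theta,\delta)\ge s\,\psi\big(\{\Ex(\hat\theta,\delta_0)/s\}^{1/2}\big)$.
\item[ii)] If $\hat\theta$ is efficient at $\delta_0$, then $\Ex(\hat\theta,\delta)=\infty$ for all $\delta<\delta_0$, and $\Ex(\hat\theta,\delta)\ge s(\delta)/2$ for all $\delta>\delta_0$. If it is also valid, then $\Ex(\hat\theta,\delta)\ge s(\delta)$ for all $\delta>\delta_0$.
\item[iii)] As $\delta\to0$, we have $\delta\,\Ex(\hat\theta,\delta)\to\infty$.
\end{itemize}
\end{cor}

Thus a monotone estimator is efficient for at most one $\delta$, and its risk is not within a constant factor of the bound for all $\delta$. A valid estimator that is efficient at $\delta_0$ improves on $S_n(\delta_0)$ nowhere.

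The factor $1/2$ in ii) can be attained at any single $\delta$, but not at all of them together.

\begin{thm}\label{thm:shepp}
For every monotone estimator $\hat\theta$ and every $\delta_0\in(0,1)$,
\[
\limsup_{\delta\downarrow\delta_0}\frac{\Ex(\hat\theta,\delta)}{s(\delta)}\ge\alpha^2 .
\]
If $\hat\theta$ is valid, the same holds with $1$ in place of $\alpha^2$.
\end{thm}

\begin{remark}
A) The proofs use only piecewise linear densities $f$, and only values of $\theta$ in an arbitrary compact interval $\Theta\subset(0,1)$ of positive length. The lower bounds therefore remain true if the supremum in \eqref{eq:excess} is restricted in this way.\\
B) Apart from the statements on valid estimators, they also remain true if the normalised squared error in \eqref{eq:excess} is truncated at a level that tends to infinity after $n$. Hence they cover efficiency in the sense of the convolution theorem, which is the sense used by \citet{NM}.
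\end{remark}

\section{Upper bounds for the risk of monotone estimators}\label{sec:upper}
We first attain the bound of Theorem~\ref{thm:class}, then that of Theorem~\ref{thm:shepp}, and finally deal with condition \eqref{eq:imc}. The proofs are in Section~\ref{sec:proofupper}.

\subsection{Penalised minima of Storey's estimators}
For a penalty $b$, define
\begin{equation}\label{eq:est}
\hat\theta^b_n=\inf\Big\{S_n(t)+b(t)\sqrt{S_n(t)/n}\ :\ t\in[\delta_0,1],\ b(t)<\infty\Big\}.
\end{equation}
This estimator is clearly monotone. It is measurable, because the criterion is jointly lower semicontinuous in $t$ and the data when $t$ ranges over one of the compact sets $\{b\le M\}$.

\begin{prop}\label{prop:attain}
Let $\delta\in[\delta_0,1)$ and suppose that $b$ is finite somewhere on $[\delta_0,\delta]$. For all $\theta\in(0,1)$ and $f\in\mathcal F_\delta$,
\[
\sqrt{n/\theta}\,(\hat\theta_n^b-\theta)\xrightarrow[n\to\infty]{d}\sqrt{1/\delta-\theta}\;G+R_b(\delta),
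\]
with $G$ standard normal and independent of $W$, and all moments converge. In particular, $\Ex(\hat\theta^b,\delta)=\esp R_b(\delta)^2$.
\end{prop}

For example, take $b(\delta_0)=x\sqrt{s(\delta)}$, $b(\delta)=0$ and $b=\infty$ elsewhere. As $x\ge0$ varies, these penalties give equality in Corollary~\ref{cor:two}\,i).

\subsection{Square root penalties}
\begin{prop}\label{prop:sqrt}
Let $b(t)=\beta\sqrt{1/\delta_0-1/t}$ with $\beta\ge0$. For $\delta>\delta_0$, the variable $R_b(\delta)/\sqrt{s(\delta)}$ is distributed as $G$ given $G<\beta$. Consequently
\[
\Ex(\hat\theta^b,\delta)=\Big(1-\frac{\beta\phi(\beta)}{\Phi(\beta)}\Big)s(\delta)\qquad\text{for all }\delta\in[\delta_0,1),
\]
which is $\alpha^2s(\delta)$ when $\beta=\alpha$.
\end{prop}

Together with Theorem~\ref{thm:shepp}, this proves the first half of \eqref{eq:main}. The optimal estimator is
\begin{equation}\label{eq:opt}
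\hat\theta_n^\star=\min_{\delta_0\le t\le1}\bigg\{S_n(t)+\alpha\sqrt{\frac{S_n(t)}n\Big(\frac1{\delta_0}-\frac1t\Big)}\bigg\}.
\end{equation}
The penalty is essential: the plain minimum ($\beta=0$) has the same excess risk as $S_n(\delta_0)$.

A gain at each fixed $f$ can hide a loss along sequences of densities, as with Hodges' estimator. This does not happen here, even if all assumptions on $f$ are dropped.

\begin{prop}\label{prop:safe}
Let $b$ be a finite continuous penalty with $b(\delta_0)=0$. For every $\theta\in(0,1)$,
\[
\limsup_{n\to\infty}\ \sup_f\ n\Big\{\esp_{\theta,f}(\hat\theta^b_n-\theta)^2-\esp_{\theta,f}(S_n(\delta_0)-\theta)^2\Big\}\le0,
\]
where the supremum is over all densities on $[0,1]$.
\end{prop}

\begin{remark}\label{rem:free}
For comparison, fix $\varepsilon\in(0,1)$ and let
\[
\hat\delta=\sup\{t\in[\delta_0,1]:S_n(t)\le S_n(\delta_0)+n^{-1/4}\},\qquad
1/\hat t=\varepsilon/\delta_0+(1-\varepsilon)/\hat\delta .
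\]
Then $S_n(\hat t)$ has excess risk $\varepsilon s(\delta)$ for all $\delta>\delta_0$. So the constant $\alpha^2$ is due to monotonicity alone.
\end{remark}

\subsection{Valid estimators}
The estimator \eqref{eq:opt} has a negative bias of order $n^{-1/2}$ when $\delta>\delta_0$, and is not valid. The condition on the mean in Theorem~\ref{thm:class} turns out to be the only obstacle to validity.

\begin{prop}\label{prop:valid}
If $\esp R_b(1)\ge0$, there are constants $\gamma_n=o(\sqrt n)$ such that $\hat\theta^b_n+\gamma_n/n$ is valid.
\end{prop}

This correction does not change the excess risk. The penalty that is $0$ at $\delta_0$ and infinite elsewhere gives Storey's estimator, and with Theorem~\ref{thm:shepp} it yields the second half of \eqref{eq:main}. Combining Theorem~\ref{thm:class} with Propositions~\ref{prop:attain} and~\ref{prop:valid}, we obtain the announced complete classes.

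\begin{cor}
For every monotone estimator, there is an estimator $\hat\theta^b$ whose excess risk is no larger at any $\delta\in[\delta_0,1)$. For every valid estimator, there is a valid estimator of the form $\hat\theta^b_n+\gamma_n/n$ with the same property.
\end{cor}

\section{Numerical illustration}\label{sec:num}
Table~\ref{tab} gives the limit of $n\,\esp_{\theta,f}(\hat\theta_n-\theta)^2$ for $\theta=0.8$ and $\delta_0=0.1$. The values come from the formulas above and hold for every $f\in\mathcal F_\delta$. We have not studied finite sample risks by simulation.

\begin{table}[h]\centering
\begin{tabular}{l|cccc}
$\delta$&0.1&0.2&0.3&0.5\\\hline
$S_n(\delta_0)$, or the plain minimum&7.36&7.36&7.36&7.36\\
$\hat\theta^\star_n$&7.36&6.18&5.79&5.48\\
Bound $\theta(1/\delta-\theta)$&7.36&3.36&2.03&0.96
\end{tabular}
\caption{Limiting normalised quadratic risks.}\label{tab}
\end{table}

\section{Proofs}\label{sec:proofs}
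\subsection{Proofs from Section~\ref{sec:lower}}\label{sec:prooflower}
We fix a monotone estimator and write $\Ex(\delta)=\Ex(\hat\theta,\delta)$. We use two lemmas, proved in Appendix~\ref{app}. The first extracts from the estimator a Gaussian random walk with downward corrections. The second shows that such corrections are best made by truncation at deterministic levels.

\begin{lem}\label{lem:red}
Let $0<d_1<\dots<d_k<d_{k+1}=1$ and $\eta>0$ be such that $\Ex(d_j)<\infty$ and $d_j+2\eta<d_{j+1}$ for $j\le k$. Put $c_j=d_j+\eta$. There are random variables $Y_1,\dots,Y_k$ and $\Delta_1,\dots,\Delta_{k-1}$ such that
\begin{itemize}
\item[i)] $\Delta_j\sim\mathcal N(0,1/c_j-1/c_{j+1})$ is independent of $Y_j$, and $Y_{j+1}\le Y_j+\Delta_j$;
\item[ii)] $\esp Y_j^2\le\Ex(d_j)+1/d_j-1/c_j$;
\item[iii)] $\esp Y_j\ge0$ if $\hat\theta$ is valid.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:thr}
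Let $Y_1,\dots,Y_k$ be square integrable and satisfy i). Let $\Delta'_j$ be independent variables with the laws of the $\Delta_j$. There are $\ell_1\in[0,\infty)$ and $\ell_2,\dots,\ell_k\in[0,\infty]$ such that the variables
\[
R_1=\ell_1,\qquad R_{j+1}=(R_j+\Delta_j')\wedge \ell_{j+1}
\]
satisfy $\esp R_j^2\le\esp Y_j^2$ and $\esp R_j\ge\esp Y_j$ for all $j$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $D=\{\delta\in[\delta_0,1):\Ex(\delta)<\infty\}$. If $D$ is empty, take $b(1)=0$ and $b=\infty$ elsewhere. Otherwise, choose increasing finite sets $D_m\subset D$ such that the points $(d,\Ex(d))$, $d\in\bigcup_mD_m$, are dense in the graph of $\Ex$ over $D$.

Apply the two lemmas to $D_m$, with $\eta=\eta_m\to0$. Let $b_m$ equal $\ell_j$ at $c_j$ and $\infty$ elsewhere. By \eqref{eq:R}, the variables $R_{b_m}(c_j)$ follow the recursion of Lemma~\ref{lem:thr}. Hence for every $\delta\in D$ there are points $t_m\to\delta$ with
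\begin{equation}\label{eq:tm}
\limsup_{m\to\infty}\esp R_{b_m}(t_m)^2\le\Ex(\delta).
\end{equation}
In the valid case we also have $\esp R_{b_m}(1)=\esp R_{b_m}(c_k)\ge0$.

We now use the compactness theorem for $\Gamma$-convergence \citep[Proposition~8.1 and Theorem~8.5]{DalMaso}. It gives a lower semicontinuous $b:[\delta_0,1]\to[0,\infty]$ and a subsequence along which, for every $t$,
\begin{itemize}
\item[(a)] $\liminf b_m(u_m)\ge b(t)$ for every sequence $u_m\to t$;
\item[(b)] $b_m(u_m)\to b(t)$ for some sequence $u_m\to t$.
\end{itemize}
Fix $\delta\in D$ and let $K=2\max_{[1,1/\delta_0]}|W|$. Since $|R_{b_m}(u)-\min_{[\delta_0,u]}b_m|\le K$ when the minimum is finite, \eqref{eq:tm} shows that $\min_{[\delta_0,t_m]}b_m$ stays bounded. By (a) and compactness, $b$ is finite somewhere on $[\delta_0,\delta]$, and on every path of $W$,
\[
\liminf_{m\to\infty} R_{b_m}(t_m)\ge R_b(\delta).
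\]
If $R_b(\delta)<0$, the minimum in \eqref{eq:R} is attained at some $t<\delta$, because $b(\delta)\ge0$. The sequence given by (b) for this $t$ is eventually below $t_m$, so that $R_{b_m}(t_m)\to R_b(\delta)$. Whatever the sign of $R_b(\delta)$, we thus have $\liminf R_{b_m}(t_m)^2\ge R_b(\delta)^2$. Fatou's lemma and \eqref{eq:tm} give $\esp R_b(\delta)^2\le\Ex(\delta)$. Outside $D$ there is nothing to prove.

Finally, (a) and (b) imply $R_{b_m}(1)\to R_b(1)$, and $|R_{b_m}(1)|$ is bounded by $K$ plus a constant. In the valid case, dominated convergence gives $\esp R_b(1)\ge0$.
\end{proof}

From now on we write $Z_s=W(1/\delta_0)-W(1/\delta_0-s)$. This is a standard Brownian motion on $[0,s(1)]$.

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Take $b$ from Theorem~\ref{thm:class} and let $s=s(\delta)$. Then $b(\delta_0)^2\le\Ex(\delta_0)$ and $R_b(\delta)\le b(\delta_0)+Z_s$. Keeping only the negative part, we get $\esp R_b(\delta)^2\ge s\psi(b(\delta_0)/\sqrt s)$. As $\psi$ is decreasing, i) follows.

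We have $\psi(0)=1/2$ and $\psi>0$ on $[0,\infty)$. The first two claims of ii) follow by applying i) with $\delta_0$ as the larger and then as the smaller of the two points. In the valid case, $R_b(1)\le R_b(\delta)+W(1/\delta)-W(1)$ gives $\esp R_b(\delta)\ge0$. If $b(\delta_0)=0$ we also have $R_b(\delta)\le Z_s$. Therefore
\begin{equation}\label{eq:rigid}
b(\delta_0)=0\ \text{ and }\ \esp R_b(1)\ge0\quad\Longrightarrow\quad R_b(\delta)=Z_{s(\delta)}\ \text{ a.s.},
\end{equation}
which proves the last claim of ii).

For iii), we may assume that $\Ex(\delta_1)<\infty$ for some $\delta_1$. With $r=1/\delta-1/\delta_1$, part i) gives $\psi(\{\Ex(\delta)/r\}^{1/2})\le\Ex(\delta_1)/r\to0$ as $\delta\to0$. Hence $\Ex(\delta)/r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shepp}]
Take $b$ from Theorem~\ref{thm:class} and write $\rho_s=R_b(\delta)$ for $s=s(\delta)$. Then
\[
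\rho_s=Z_s-A_s,\qquad A_s=\max_{t:\,0\le s(t)\le s}\{Z_{s(t)}-b(t)\}.
\]
The process $A$ is nondecreasing and adapted to $Z$. It is right continuous because $b$ is lower semicontinuous. Suppose that $\esp\rho_s^2\le\kappa s$ for all $s\in(0,s_1]$, with $\kappa$ finite and $s_1>0$. It suffices to show that $\kappa\ge\alpha^2$, and that $\kappa\ge1$ in the valid case.

Right continuity at $0$ and Fatou's lemma give $b(\delta_0)=0$. In the valid case, \eqref{eq:rigid} then gives $\kappa\ge1$.

For the general case, let $h(y)=\Phi(y)/\phi(y)=\int_0^\infty e^{xy-x^2/2}dx$. Its derivative $h'(y)=1+yh(y)$ is positive and increasing. By \eqref{eq:shepp}, $h(\alpha)=\alpha/(1-\alpha^2)$ and $h'(\alpha)=1/(1-\alpha^2)$. Define a continuous function $V$ by
\[
V(y)=0\quad(y\ge\alpha),\qquad V'(y)=2y-2(1-\alpha^2)h(y)\quad(y<\alpha).
\]
Then $V'(\alpha-)=0$, and $V''(y)=2-2h'(y)/h'(\alpha)\in[0,2]$ for $y<\alpha$. So $V$ is $C^2$ and nonincreasing, with $|V'(y)|\le2|y-\alpha|$ and $0\le V(y)\le(y-\alpha)^2$. Moreover
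\begin{equation}\label{eq:hjb}
\tfrac12V''(y)-\tfrac12yV'(y)\ge\alpha^2-y^2 .
\end{equation}
Indeed, there is equality for $y\le\alpha$, and the left-hand side is zero for $y\ge\alpha$.

Apply It\^o's formula to $V(\rho_s/\sqrt s)$ on $[s_0,s_1]$, where $s_0>0$; the process $A$ is finite there. The stochastic integral has mean zero by the bound on $V'$. Both the continuous part and the jumps of $A$ contribute nonnegative terms, since $V$ is nonincreasing. With \eqref{eq:hjb} and $V\ge0$, we obtain
\[
\esp V(\rho_{s_1}/\sqrt{s_1})\ge\int_{s_0}^{s_1}\Big(\alpha^2-\frac{\esp\rho_s^2}s\Big)\frac{ds}s\ge(\alpha^2-\kappa)\log\frac{s_1}{s_0}.
\]
The left-hand side is finite. Letting $s_0\to0$ gives $\kappa\ge\alpha^2$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:upper}}\label{sec:proofupper}
Let $S_n^0(t)$ be defined like $S_n(t)$, counting only the $p$-values drawn from the uniform component. For $t\in[\delta_0,1]$, put
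\[
\xi_n(t)=\sqrt{n/\theta}\,(S_n^0(t)-\theta),\qquad \mu_n(t)=\sqrt{n/\theta}\,(S_n(t)-S_n^0(t))\ge0 .
\]
The function $t\mu_n(t)$ is nondecreasing, and
\begin{equation}\label{eq:en}
e_n:=\sqrt{n/\theta}\,(\hat\theta^b_n-\theta)=\inf_{t:\,b(t)<\infty}\Big\{\xi_n(t)+\mu_n(t)+b(t)\sqrt{S_n(t)/\theta}\Big\}.
\end{equation}
The law of $\xi_n$ does not depend on $f$. By Donsker's theorem, $\xi_n$ converges in distribution, for the uniform norm on $[\delta_0,1]$, to $\xi(t)=W(1/t-\theta)$. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, $\|\xi_n\|_\infty$ has subgaussian tails, uniformly in $n$.

\begin{proof}[Proof of Proposition~\ref{prop:attain}]
Choose $t_*\le\delta$ with $b(t_*)<\infty$. Since $\mu_n=0$ on $[\delta_0,\delta]$ and $S_n\le1/\delta_0$,
\[
-\|\xi_n\|_\infty\le e_n\le\|\xi_n\|_\infty+b(t_*)/\sqrt{\theta\delta_0}.
\]
It is therefore enough to prove convergence in distribution. For $u\ge\delta$, let
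\[
L_n(u)=\inf_{t\le u,\ b(t)<\infty}\Big\{\xi_n(t)+b(t)\sqrt{S_n^0(t)/\theta}\Big\},\qquad L(u)=\min_{t\le u}\{\xi(t)+b(t)\}.
\]
We have $S_n^0/\theta\to1$ uniformly in probability. Comparison with $t_*$ shows that only points with $b(t)=O_{\pr}(1)$ matter in $L_n(u)$. Hence $L_n(u)\to L(u)$ in distribution.

Clearly $e_n\le L_n(\delta)$. For $u>\delta$, the density $f$ gives positive mass to $(1-u,1]$, so $\inf_{t\ge u}\mu_n(t)\to\infty$ in probability. Thus $e_n\ge L_n(u)$ with probability tending to one. By lower semicontinuity, $L(u)\uparrow L(\delta)$ as $u\downarrow\delta$. It follows that $e_n\to L(\delta)$ in distribution. Finally, $L(\delta)-\xi(\delta)$ is independent of $\xi(\delta)$ and has the law of $R_b(\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
By scaling, $R_b(\delta)/\sqrt{s(\delta)}$ has the law of
\[
\rho=\min_{0\le u\le1}\{\beta\sqrt{1-u}+B_u\},
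\]
where $B$ is a standard Brownian motion. Fix $x<\beta$. The continuous martingale $M_u=\Phi\big((x-B_u)/\sqrt{1-u}\big)$ starts at $\Phi(x)$ and converges to $\mathbf 1\{B_1<x\}$ as $u\to1$. Up to a null set, $\rho\le x$ if and only if $M$ reaches the level $\Phi(\beta)$. By optional stopping, this has probability $\Phi(x)/\Phi(\beta)$. Integration by parts gives $\esp\rho^2=1-\beta\phi(\beta)/\Phi(\beta)$. We conclude with Proposition~\ref{prop:attain} and \eqref{eq:shepp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
Consider any sequence of densities $f_n$, and let $a_n=\xi_n(\delta_0)+\mu_n(\delta_0)$. It suffices to find, in any subsequence, a further one along which $\limsup\esp(e_n^2-a_n^2)\le0$. Since $-\|\xi_n\|_\infty\le e_n\le a_n$, we have the uniformly integrable upper bound
\begin{equation}\label{eq:ui}
e_n^2-a_n^2\le\|\xi_n\|_\infty^2\mathbf 1\{e_n<0\}.
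\end{equation}
By Helly's theorem applied to $t\,\esp\mu_n(t)$, we may assume that $\esp\mu_n(t)\to\mu(t)\in[0,\infty]$ for every $t$. The variance of $\mu_n(t)$ is at most $\esp\mu_n(t)/(t\sqrt{n\theta})$, so $\mu_n(t)\to\mu(t)$ in probability. If $\mu(\delta_0)=\infty$, then $e_n\to\infty$ in probability, and \eqref{eq:ui} concludes.

Suppose that $\mu(\delta_0)<\infty$. We claim that $(e_n,a_n)$ converges in distribution to $(e,a)$, where $e=\inf_t(\xi+\mu+b)(t)$ and $a=(\xi+\mu)(\delta_0)$. In \eqref{eq:en}, only points with $\mu_n(t)\le a_n+\|\xi_n\|_\infty=O_{\pr}(1)$ matter. On these points $S_n\to\theta$ uniformly, so $e_n=\inf_t(\xi_n+\mu_n+b)(t)+o_{\pr}(1)$. Now restrict $t$ to a finite grid of mesh $\epsilon$ containing $\delta_0$. As $t\mu_n(t)$ is nondecreasing, rounding $t$ down to the grid increases the infimum by at most $\epsilon(a_n+\|\xi_n\|_\infty)/\delta_0$ plus the modulus of continuity of $\xi_n+b$ at $\epsilon$. The same holds for the limit. On a fixed grid the convergence is immediate, and the claim follows.

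By \eqref{eq:ui}, it remains to show that $\esp e^2\le\esp a^2$. This is a penalised variant of an inequality of \citet{Lee} for isotonic regression. Take a finite grid $\delta_0=t_0<t_1<\cdots$, discard the points where $\mu=\infty$, and let $z_j=\min_{i\le j}(\xi+\mu+b)(t_i)$. The variable $z_{j-1}-z_j\ge0$ is a function of the differences $\xi(t_i)-\xi(t_j)$, $i<j$, and so is independent of $\xi(t_j)$. Also
\[
z_{j-1}^2-z_j^2\ge2(z_{j-1}-z_j)z_j=2(z_{j-1}-z_j)(\xi+\mu+b)(t_j).
\]
The right-hand side has nonnegative mean, so $\esp z_j^2\le\esp z_0^2=\esp a^2$. We conclude by refining the grid and using dominated convergence.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:free}]
Let $f\in\mathcal F_\delta$ with $\delta>\delta_0$. The function $\esp S_n(t)-\theta$ is zero on $[\delta_0,\delta]$, and bounded away from zero on $[u,1]$ for each $u>\delta$. By the DKW inequality, $\delta\le\hat\delta\le\delta+o(1)$ outside an event of probability $O(e^{-c\sqrt n})$. Outside that event, $\hat t$ tends to the point $t<\delta$ with $1/t-1/\delta=\varepsilon s(\delta)$, and for large $n$ the normalised error equals $\xi_n(\hat t)$. Since $S_n$ is bounded, the second moment of the normalised error tends to $1/t-\theta$.
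\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Let $T_m$ be the value of $n\hat\theta_n^b$ when $m$ coordinates are independent and uniform and the others are zero. By \eqref{eq:est}, its law does not depend on $n$. The proof of Proposition~\ref{prop:attain}, with $\theta=\delta=1$, shows that $(T_m-m)/\sqrt m\to R_b(1)$ in distribution and with all moments. Hence $(m-\esp T_m)_+=o(\sqrt m)$, and $T_m$ has variance $O(m)$. By the DKW inequality, $\pr(T_m<m/2)$ is exponentially small. Splitting on this event gives
\[
C=\sup_{m\ge0}\esp\frac{(T_m-\esp T_m)^2}{T_m+1}<\infty .
\]
Set $\gamma_n=1+C+\max_{m<n}(m-\esp T_m)_+=o(\sqrt n)$. For $m<n$, the variable $T=T_m+\gamma_n$ has mean $\nu\ge m+1+C$, and
\[
\esp\frac1T=\frac1\nu+\frac1{\nu^2}\,\esp\frac{(T-\nu)^2}T\le\frac1\nu+\frac C{\nu^2}\le\frac1{\nu-C}\le\frac1{m+1}.
\]
With $m=|H|-1$, this is \eqref{eq:imc}.
\end{proof}

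\begin{thebibliography}{99}
\bibitem[Bather and Chernoff(1967)]{BC} Bather, J. and H. Chernoff (1967). Sequential decisions in the control of a spaceship. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 3, 181--207.
\bibitem[Bene\v{s} et~al.(1980)]{BSW} Bene\v{s}, V.~E., L.~A. Shepp and H.~S. Witsenhausen (1980). Some solvable stochastic control problems. \emph{Stochastics} 4, 39--83.
\bibitem[Benjamini and Hochberg(1995)]{BH} Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.
\bibitem[Benjamini et~al.(2006)]{BKY} Benjamini, Y., A.~M. Krieger and D. Yekutieli (2006). Adaptive linear step-up procedures that control the false discovery rate. \emph{Biometrika} 93, 491--507.
\bibitem[Blanchard and Roquain(2009)]{BR} Blanchard, G. and E. Roquain (2009). Adaptive false discovery rate control under independence and dependence. \emph{J. Mach. Learn. Res.} 10, 2837--2871.
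\bibitem[Brown and Low(1996)]{BL} Brown, L.~D. and M.~G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
\bibitem[Celisse and Robin(2010)]{CR} Celisse, A. and S. Robin (2010). A cross-validation based estimation of the proportion of true null hypotheses. \emph{J. Statist. Plann. Inference} 140, 3132--3147.
\bibitem[Dal~Maso(1993)]{DalMaso} Dal Maso, G. (1993). \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser.
\bibitem[Gao(2023)]{Gao} Gao, Z. (2023). Adaptive Storey's null proportion estimator. arXiv:2310.06357.
\bibitem[Gao and Roquain(2026)]{GR} Gao, Z. and E. Roquain (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.
\bibitem[Genovese and Wasserman(2004)]{GW} Genovese, C. and L. Wasserman (2004). A stochastic process approach to false discovery control. \emph{Ann. Statist.} 32, 1035--1061.
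\bibitem[Karatzas and Shreve(1984)]{KS} Karatzas, I. and S.~E. Shreve (1984). Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM J. Control Optim.} 22, 856--877.
\bibitem[Lee(1981)]{Lee} Lee, C.-I.~C. (1981). The quadratic loss of isotonic regression under normality. \emph{Ann. Statist.} 9, 686--688.
\bibitem[Lepski(1990)]{Lepski} Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\bibitem[Meah and D\"ohler(2023)]{MD} Meah, I. and S. D\"ohler (2023). Improved null proportion estimators for multiple discrete tests with plug-in FDR control. arXiv:2307.13557.
\bibitem[Meinshausen and Rice(2006)]{MR} Meinshausen, N. and J. Rice (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{Ann. Statist.} 34, 373--393.
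\bibitem[Nguyen and Matias(2012)]{NM} Nguyen, V.~H. and C. Matias (2012). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. arXiv:1205.4097.
\bibitem[Schweder and Spj\o{}tvoll(1982)]{SS} Schweder, T. and E. Spj\o{}tvoll (1982). Plots of $p$-values to evaluate many tests simultaneously. \emph{Biometrika} 69, 493--502.
\bibitem[Shepp(1969)]{Shepp} Shepp, L.~A. (1969). Explicit solutions to some problems of optimal stopping. \emph{Ann. Math. Statist.} 40, 993--1010.
\bibitem[Storey(2002)]{Storey} Storey, J.~D. (2002). A direct approach to false discovery rates. \emph{J. Roy. Statist. Soc. B} 64, 479--498.
\bibitem[van~der Vaart(1998)]{vdV} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\appendix
\section{Appendix. Proofs of the two lemmas}\label{app}
\subsection{Proof of Lemma~\ref{lem:red}}
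Let $\bar\theta_n$ be the projection of $\hat\theta_n$ on $[0,1]$. It is monotone, and its risk is no larger.

Suppose that $\hat\theta$ is valid. Given the set $H$ of true nulls, monotonicity, \eqref{eq:imc} and Jensen's inequality show that the mean of $\hat\theta_n$ is at least $|H|/n$. Thus $\esp_{\theta,f}\hat\theta_n\ge\theta$. Since $(\hat\theta_n-1)_+\le(\hat\theta_n-\theta)^2/(1-\theta)$ and $\Ex(d_j)<\infty$, we get in this case
\begin{equation}\label{eq:bias}
\liminf_{n\to\infty}\sqrt n\,(\esp_{\theta,f}\bar\theta_n-\theta)\ge0\qquad\text{for }f\in\mathcal F_{d_j}.
\end{equation}

\emph{Step 1: reduction to counts.} We work with $u=1-x$. For $1\le j\le k$, let $\chi_j$ be the continuous function equal to $1$ on $[0,d_j]$, equal to $0$ on $[d_j+2\eta,1]$, and affine in between. Its integral is $c_j$. Put $\chi_0=0$, $c_0=0$, $\chi_{k+1}=1$, $c_{k+1}=1$, and define the densities
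\[
f_j(1-u)=\frac{1-\chi_j(u)}{1-c_j}\quad(1\le j\le k),\qquad p_i=\frac{\chi_i-\chi_{i-1}}{c_i-c_{i-1}}\quad(1\le i\le k+1).
\]
Then $f_j\in\mathcal F_{d_j}$. The $p_i$ are stochastically increasing in $i$, because $p_{i+1}-p_i$ changes sign once, from negative to positive. Under $(\theta,f_j)$, the density of $1-X_1$ is
\[
\sum_{i\le j}\theta(c_i-c_{i-1})\,p_i+\sum_{i>j}\frac{1-\theta c_j}{1-c_j}(c_i-c_{i-1})\,p_i .
\]
Generate the sample from this mixture with latent labels in $\{1,\dots,k+1\}$. Let $N_i$ be the number of labels not exceeding $i$, and let $Q_{j,\theta}$ be the law of $N=(N_1,\dots,N_k)$. The function
\[
\tau(N)=\esp[\bar\theta_n\mid N]\in[0,1]
\]
depends on neither $j$ nor $\theta$. It is also nondecreasing. Indeed, if $N\le N'$ coordinatewise, the sorted labels for $N'$ are at most those for $N$. Permute both lists by the same uniform permutation and use the quantile coupling of the $p_i$. Every $p$-value for $N'$ is then at least the corresponding one for $N$.

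Under $Q_{j,\theta}$, the law of $N$ given $(N_1,\dots,N_j)$ does not depend on $\theta$. Let $\tau_j=\tau_j(N_1,\dots,N_j)$ be the corresponding conditional mean of $\tau(N)$. The vector $(N_1,\dots,N_j)$ has the same law under $Q_{j,\theta}$ and $Q_{k,\theta}$. From now on we take $N\sim Q_{k,\theta}$ and write $\esp_\theta$ for the expectation. By Jensen's inequality,
\begin{equation}\label{eq:RB}
\esp_\theta\tau_j=\esp_{\theta,f_j}\bar\theta_n,\qquad \esp_\theta(\tau_j-\theta)^2\le\esp_{\theta,f_j}(\bar\theta_n-\theta)^2 .
\end{equation}

\emph{Step 2: the $\tau_j$ are almost ordered.} Given $N$, draw for each $j$ a vector $N^{(j)}$ from $Q_{j,\theta}(\cdot\mid N_1,\dots,N_j)$. Then $N^{(j)}\sim Q_{j,\theta}$ and $\tau_j=\esp[\tau(N^{(j)})\mid N]$. The vectors $N^{(j)}$ and $N^{(j+1)}$ agree in their first $j$ coordinates. For $j<i\le k$, their $i$-th coordinates are binomial, and
\[
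\frac1n\,\esp_\theta\big[N_i^{(j)}-N_i^{(j+1)}\big]=(1-\theta)(1-c_i)\Big(\frac1{1-c_{j+1}}-\frac1{1-c_j}\Big)>0 .
\]
Fix a compact interval $\Theta\subset(0,1)$ of positive length. By Hoeffding's inequality and the monotonicity of $\tau$, there are $C,c>0$ such that for all $\theta\in\Theta$,
\begin{equation}\label{eq:order}
\esp_\theta(\tau_{j+1}-\tau_j)_+\le\pr_\theta\big(N^{(j+1)}\not\le N^{(j)}\big)\le Ce^{-cn}.
\end{equation}

\emph{Step 3: passage to the limit.} Now let $\theta$ be uniformly distributed on $\Theta$, and set
\[
\tilde\theta_j=\frac{N_j}{nc_j},\qquad e_j^n=\sqrt{n/\theta}\,(\tau_j-\theta),\qquad\xi_j^n=\sqrt{n/\theta}\,(\tilde\theta_j-\theta).
\]
By \eqref{eq:RB} and Fatou's lemma for bounded functions of $\theta$, we have for every $M$
\[
\limsup_{n\to\infty}\esp\big[(e_j^n)^2\wedge M\big]\le\Ex(d_j)+1/d_j-\esp\theta .
\]
So the vector $(\theta,(e^n_j)_j,(\xi^n_j)_j)$ is tight. Let $(\theta,(e_j)_j,(\xi_j)_j)$ be its limit in distribution along a subsequence. Using \eqref{eq:order}, we obtain
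\begin{equation}\label{eq:lim}
\esp e_j^2\le\Ex(d_j)+1/d_j-\esp\theta,\qquad e_{j+1}\le e_j\ \text{ a.s.}
\end{equation}
Projecting $e_j^n$ on $[-M,M]$ changes its mean given $\theta$ by at most $\esp_\theta(e_j^n)^2/M$. In the valid case, \eqref{eq:bias}, \eqref{eq:RB} and Fatou's lemma thus show that the projection of $e_j$ has mean at least $-(\Ex(d_j)+1/d_j)/M$. Letting $M\to\infty$ gives $\esp e_j\ge0$.

Define $Y_j=e_j-\xi_j$, $\Delta_j=\xi_j-\xi_{j+1}$ and $v_j=1/c_j-\theta$. By \eqref{eq:lim}, $Y_{j+1}\le Y_j+\Delta_j$. It remains to identify two conditional laws.

The likelihood of $\theta$ given $(N_1,\dots,N_j)$ is that of a binomial observation $N_j$ with parameters $n$ and $\theta c_j$. By the Bernstein--von Mises theorem \citep[Theorem~10.1]{vdV}, the law of $\sqrt n(\theta-\tilde\theta_j)$ given these counts is at total variation distance $o_{\pr}(1)$ from $\mathcal N(0,\tilde\theta_j(1/c_j-\tilde\theta_j))$. The pair
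\[
(\theta,\ e_j^n-\xi_j^n)=\big(\theta,\ \sqrt{n/\theta}\,(\tau_j-\tilde\theta_j)\big)
\]
differs by $o_{\pr}(1)$ from a function of the same counts, obtained by replacing $\theta$ with $\tilde\theta_j$. Hence, given $(\theta,Y_j)$, the variable $\xi_j$ is $\mathcal N(0,v_j)$. It follows that $\esp Y_j=\esp e_j$ and $\esp Y_j^2=\esp e_j^2-\esp v_j$, which proves ii) and iii).

Given $(\theta,N_1,\dots,N_j)$, the increment $N_{j+1}-N_j$ is binomial with parameters $n-N_j$ and $\theta(c_{j+1}-c_j)/(1-\theta c_j)$. By the central limit theorem, given $(\theta,Y_j,\xi_j)$,
\[
\xi_{j+1}\sim\mathcal N\Big(\frac{v_{j+1}}{v_j}\,\xi_j,\ \frac{v_{j+1}}{v_j}(v_j-v_{j+1})\Big).
\]
So given $(\theta,Y_j)$, the variable $\Delta_j$ is centred normal with variance
\[
\frac{(v_j-v_{j+1})^2}{v_j}+\frac{v_{j+1}(v_j-v_{j+1})}{v_j}=\frac1{c_j}-\frac1{c_{j+1}}.
\]
This law does not depend on $(\theta,Y_j)$, which proves i).\qed

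\subsection{Proof of Lemma~\ref{lem:thr}}
For an integrable variable $U$, write $P_U(a)=\esp(a-U)_+$. Let $U_1$ be the constant $(\esp Y_1)_+$. By Jensen's inequality, $P_{U_1}\le P_{Y_1}$.

Suppose that we have constructed $U_j$ with $P_{U_j}\le P_{Y_j}$. Letting $a\to\infty$ gives $\esp U_j\ge\esp Y_j$. Let $\ell_j$ be the smallest $\ell\in[0,\infty]$ such that $\esp(U_j\wedge\ell)\ge\esp Y_j$, and put $R_j=U_j\wedge\ell_j$. For $j=1$ this gives $R_1=\ell_1=U_1$.

We have $P_{R_j}\le P_{Y_j}$. Indeed, $P_{R_j}(a)=P_{U_j}(a)$ for $a\le\ell_j$, while for $a>\ell_j$,
\[
P_{R_j}(a)=a-\esp R_j\le a-\esp Y_j\le P_{Y_j}(a).
\]
With $U_{j+1}=R_j+\Delta'_j$, property i) now gives
\[
P_{U_{j+1}}(a)=\esp P_{R_j}(a-\Delta_j')\le\esp P_{Y_j}(a-\Delta_j)=P_{Y_j+\Delta_j}(a)\le P_{Y_{j+1}}(a),
\]
and the induction continues.

To compare second moments, we use
\[
\esp U^2=2\int_{-\infty}^0P_U(a)\,da+2\int_0^\infty\esp(U-a)_+\,da .
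\]
The first integral is no larger for $R_j$ than for $Y_j$. If $\ell_j=0$, the second integral vanishes for $R_j$. If $\ell_j>0$, then $\esp R_j=\esp Y_j$ by minimality of $\ell_j$. The identity $\esp(U-a)_+=P_U(a)+\esp U-a$ then shows that the second integral is also no larger for $R_j$. In both cases $\esp R_j^2\le\esp Y_j^2$.\qed

\end{document}
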